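# Sharp Limits of Semidefinite Relaxation for the Hoffman-Wielandt Problem over a Matrix Trust Region

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classifications:** 90C22, 90C20, 15A42, 14P10

**Key words:** Hoffman-Wielandt inequality, matrix trust region, redundant constraints, duality gap, spectrahedral shadows.

**Abstract**

Anstreicher, Chen, Wolkowicz and Yuan showed that $\operatorname{tr}AXBX^T$ can be minimized over $XX^T\preceq I$ by a semidefinite program whose constraints do not depend on the symmetric $n\times n$ matrices $A,B$. Their work carries the trace form of the Hoffman-Wielandt inequality from orthogonal matrices to contractions. We determine how much of it survives for the distance form, the minimization of $\|A-XBX^T\|_F^2$ over the same set. This problem is still solved by sorting eigenvalues.

We measure a relaxation by the worst ratio, over all data, of the predicted to the true decrease of the objective from $X=0$. Among semidefinite relaxations of any finite size with data-independent constraints, the best ratio is exactly $n-1$ for every $n\ge2$. An explicit relaxation of polynomial size attains it, whereas for $n\ge3$ every level of the standard moment hierarchy has ratio exactly $n$. For $n\ge3$, no data-independent semidefinite relaxation guarantees any positive fraction of the optimal distance itself. For $n\ge5$, this last statement holds even for bounded positive semidefinite data.

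## 1 Introduction

A nonconvex problem that can be solved by an eigenvalue computation often has an exact semidefinite relaxation, once suitable redundant constraints are added. The Hoffman-Wielandt inequality [10] is a leading example. For symmetric $A,B$ it gives the minimum over orthogonal $X$ of the squared Frobenius distance

$$f_{A,B}(X):=\|A-XBX^T\|^2=\|A\|^2-2\operatorname{tr}AXBX^T+\|XBX^T\|^2. \tag{1}$$

The last term is constant on orthogonal matrices, so the distance problem and the trace problem coincide. Anstreicher and Wolkowicz [3] proved that dualizing both $XX^T=I$ and $X^TX=I$ leaves no gap.

Anstreicher, Chen, Wolkowicz and Yuan [2] extended both the inequality and the duality theorem to the matrix trust region

$$\mathcal T:=\{X\in\mathbb R^{n\times n}:XX^T\preceq I\}.$$

They treat the trace form, which on $\mathcal T$ is no longer equivalent to the distance form. Their eigenvalue lemma nevertheless gives a closed formula for

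$$\delta(A,B):=\min_{X\in\mathcal T}f_{A,B}(X). \tag{2}$$

One might therefore expect that more redundant constraints, perhaps in additional variables, would close the gap in (2) as well.

We show that for $n\ge3$ they cannot, and we find exactly how close they can come. As is customary for trust regions, consider the decrease from the center,

$$\nu(A,B):=f_{A,B}(0)-\delta(A,B).$$

A relaxation overestimates $\nu$. Our main result is that **the smallest worst-case overestimation factor, among all semidefinite relaxations whose constraints are independent of the data, is exactly $n-1$** for $n\ge2$. There is no restriction on the size of the relaxation, and no complexity assumption is used.

Independence of the data is a property of the relaxation in [2]. Some condition of this kind is needed, since otherwise one could add the constraint $f_{A,B}\ge\delta(A,B)$. The instances that force the factor $n-1$ have $A=I$ and indefinite $B$ of unbounded norm. For $n\ge5$ we also give bounded positive semidefinite instances on which the relaxation recovers an arbitrarily small fraction of $\delta$.

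### 1.1 Background

#### 1.1.1 Redundant Constraints for Matrix Problems

Earlier limitations on the results of [2, 3] concern the addition of a linear term. Duality gaps then occur under orthogonality constraints [19], and the problem becomes NP-hard [18, 20]. Problem (2) is different in that it remains easy to solve.

The usual ways to strengthen a relaxation are Kronecker products of constraints [1, 6] and the moment hierarchy [9, 12]. On each fixed instance of (2), the moment bounds converge to $\delta$. We will see that for $n\ge3$ their worst-case ratio stays equal to $n$ at every level, with or without Kronecker products.

#### 1.1.2 Lower Bounds for Semidefinite Relaxations

Gouveia, Parrilo and Thomas [8] characterized semidefinite lifts by factorizations. Lee, Raghavendra and Steurer [13] proved approximation lower bounds for relaxations of polynomial size. Kunisky and Yu [11] study sum-of-squares proofs of principles of linear algebra.

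The closest work in method concerns relaxations of unrestricted size. Scheiderer [17] found the first convex semialgebraic sets with no semidefinite representation. Fawzi [7] simplified the argument and applied it to separable states. Bodirsky, Kummer and Thom [5] treated copositive matrices of order at least five, using sums of squares with rational exponents. Nishijima [14] extended their result to symmetric cones of rank at least five.

We use two ideas from this work: expansion of a certificate at a generic point [7, 17], and rational exponents [5]. The theorems just cited exclude exact representations, but do not give a factor greater than one that every relaxation must lose. We obtain such a factor, with a matching relaxation, for a problem that has a closed-form solution. We know of no earlier determination of this kind.

### 1.2 Outline

Section 2 solves (2) and defines the relaxations. Section 3 constructs a relaxation with ratio at most $n-1$. Section 4 proves that none is better (Theorem 11). It then treats the moment hierarchy, the relative error in $\delta$, and a consequence for quadratically constrained quadratic programs (QQPs).

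### 1.3 Notation

Matrices are real, $n\ge2$, and $\|\cdot\|$ is the Frobenius norm. The symmetric matrices $A$ and $B$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ and $\lambda_1\ge\dots\ge\lambda_n$, respectively. We put $\xi^+=\max\{0,\xi\}$ and $\xi^-=\min\{0,\xi\}$. The segment between $0$ and $\lambda$ is written $[0,\lambda]$, whatever the sign of $\lambda$.

The entrywise product of vectors is $a\circ b$. We write $b^\gamma=\prod_i b_i^{\gamma_i}$, and $t^\omega x=(t^{\omega_i}x_i)_i$ for a scalar $t>0$. We set $J=\operatorname{Diag}(-1,\dots,-1,1)$. The set of symmetric matrices with one positive and $n-1$ negative eigenvalues is $\mathcal B$.

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. Linear functionals act entrywise on matrices of polynomials. All sums of squares are finite.

## 2 The Distance Problem and Its Relaxations

We use the following results of [2, Lemma 3, Theorems 4 and 6, and Section 3.1]. Part (a) is a form of Ostrowski's theorem [15].

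**Theorem 1** [2]

*(a) If $X\in\mathcal T$, then the $i$th largest eigenvalue of $XBX^T$ lies in $[0,\lambda_i]$.*

*(b) Let $L$ be a linear functional on quadratic forms in $X$ that is nonnegative on squares, with $L(XX^T)\preceq I$ and $L(X^TX)\preceq I$. Then*

$$L(\operatorname{tr}AXBX^T)\le\sum_{i=1}^n(\sigma_i\lambda_i)^+ .\qquad ■$$

Define

$$g(\sigma,\lambda):=\max_{z\in[0,\lambda]}(2\sigma z-z^2)=\sigma^2-\operatorname{dist}(\sigma,[0,\lambda])^2 .$$

Then $g\ge0$, and $g=0$ when $\sigma\lambda\le0$. For $\sigma,\lambda\ge0$ we have $g(\sigma,\lambda)=\sigma^2-((\sigma-\lambda)^+)^2$, which is nondecreasing in $\sigma$.

**Lemma 2** *We have $\delta(A,B)=\sum_i\operatorname{dist}(\sigma_i,[0,\lambda_i])^2$ and $\nu(A,B)=\sum_i g(\sigma_i,\lambda_i)$.*

**Proof.** Let $z_1\ge\dots\ge z_n$ be the eigenvalues of $XBX^T$. The Hoffman-Wielandt inequality gives $f_{A,B}(X)\ge\sum_i(\sigma_i-z_i)^2$, and $z_i\in[0,\lambda_i]$ by Theorem 1(a).

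For attainment, write $A=V\operatorname{Diag}(\sigma)V^T$ and $B=U\operatorname{Diag}(\lambda)U^T$ with $U,V$ orthogonal. Take $X=V\operatorname{Diag}(x)U^T$, where $x_i\in[0,1]$ makes $x_i^2\lambda_i$ the point of $[0,\lambda_i]$ nearest to $\sigma_i$. ■

Let $\mathcal P$ be the space of polynomials of degree at most four in $X$. A *semidefinite relaxation* is a spectrahedral shadow $\mathcal K$ in the dual space $\mathcal P^*$ such that

- $L(1)=1$ for every $L\in\mathcal K$;
- $\mathcal K$ contains the evaluation functional at every $X\in\mathcal T$.

Thus $\mathcal K$ lists the values allowed for the linearized monomials. Its description may use any finite number of auxiliary variables and matrix inequalities, with arbitrary real coefficients. Put

$$\delta_{\mathcal K}(A,B):=\inf_{L\in\mathcal K}L(f_{A,B}),\qquad \nu_{\mathcal K}(A,B):=\|A\|^2-\delta_{\mathcal K}(A,B).$$

Then $\delta_{\mathcal K}\le\delta$ and $\nu_{\mathcal K}\ge\nu$. The *ratio* of $\mathcal K$ is

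$$\rho(\mathcal K):=\inf\{\rho\ge1:\ \nu_{\mathcal K}(A,B)\le\rho\,\nu(A,B)\text{ for all symmetric }A,B\},$$

with $\inf\emptyset=\infty$. A relaxation is exact on all instances if and only if its ratio is one. By weak duality, passing to the dual semidefinite program cannot improve a bound.

The standard examples are the *moment relaxations*. Fix an order $d\ge2$ and a finite family $\mathcal G$ of symmetric matrix polynomials that are positive semidefinite on $\mathcal T$. We require $\mathcal G$ to contain $1$, $I-XX^T$ and $I-X^TX$. Take the functionals on polynomials of degree at most $2d$ such that $L(1)=1$ and

$$L(v^TGv)\ge0\qquad(G\in\mathcal G,\ \ 2\deg v+\deg G\le2d), \tag{3}$$

where $v$ ranges over polynomial vectors, and restrict them to $\mathcal P$.

We call such a relaxation *regular* if $G(0)\succ0$ for every $G\in\mathcal G$. This covers the usual hierarchy for $\mathcal T$. It also allows any finite collection of Kronecker products of the two trust region constraints and their Schur complement forms.

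## 3 A Relaxation with Ratio $n-1$

We first record what follows from Theorem 1 and the nonnegativity of squares. Call $(A,B)$ *reduced* if $\lambda_n^-\le\sigma_n\le\sigma_1\le\lambda_1^+$.

**Lemma 3** *Let $\mathcal K$ be a semidefinite relaxation. Suppose that every $L\in\mathcal K$ is nonnegative on squares in $\mathcal P$, with $L(XX^T)\preceq I$ and $L(X^TX)\preceq I$.*

*(a) If $\rho\ge1$ and $\nu_{\mathcal K}\le\rho\nu$ on reduced pairs, then $\rho(\mathcal K)\le\rho$.*

*(b) On reduced pairs $\nu_{\mathcal K}\le n\nu$. If in addition $A$ is neither positive definite nor negative definite, then $\nu_{\mathcal K}\le(n-1)\nu$.*

**Proof.** (a) Let $\bar\sigma_i$ be the point of $[\lambda_n^-,\lambda_1^+]$ nearest to $\sigma_i$. Let $\bar A$ have these eigenvalues and the eigenvectors of $A$. Then $(\bar A,B)$ is reduced, and both $\bar\sigma_i$ and $\sigma_i-\bar\sigma_i$ are nonincreasing in $i$. Moreover

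$$g(\sigma_i,\lambda_i)=g(\bar\sigma_i,\lambda_i)+2\big((\sigma_i-\bar\sigma_i)\lambda_i\big)^+ .$$

To check this, suppose that $\sigma_i>\bar\sigma_i=\lambda_1^+$. If $\lambda_i\ge0$, both maxima defining $g$ occur at $z=\lambda_i$. If $\lambda_i<0$, all three terms vanish. The case $\sigma_i<\bar\sigma_i$ is symmetric.

Hence $\nu(A,B)=\nu(\bar A,B)+c$, where $c=2\sum_i((\sigma_i-\bar\sigma_i)\lambda_i)^+\ge0$. By (1), and Theorem 1(b) applied to $A-\bar A$,

$$\nu_{\mathcal K}(A,B)\le\nu_{\mathcal K}(\bar A,B)+c\le\rho\,\nu(\bar A,B)+c\le\rho\,\nu(A,B).$$

(b) Since $f_{A,B}$ is a sum of squares, $\nu_{\mathcal K}\le\|A\|^2$. For a reduced pair, the terms $i=1$ and $i=n$ in Lemma 2 give $\nu\ge(\sigma_1^+)^2+(\sigma_n^-)^2$. If $A$ has $p$ positive and $q$ negative eigenvalues, it follows that $\|A\|^2\le\max\{p,q\}\,\nu$. ■

In particular, every moment relaxation has ratio at most $n$. To improve on this, we introduce a new variable $P\in\mathbb R^{2\times n}$ and the quadratic equations

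$$PP^T=I_2,\qquad PXe_j=0\quad(j=3,\dots,n), \tag{4}$$

where $e_j$ is the $j$th unit vector. These equations do not restrict $X$, since its last $n-2$ columns span a space of codimension at least two.

Consider the functionals $L$ on polynomials of degree at most $12$ in $(X,P)$ such that

- $L(1)=1$;
- (3) holds with $d=6$ and $\mathcal G=\{1,\ I-XX^T,\ I-X^TX\}$, for $v$ depending on $(X,P)$;
- $L(hq)=0$ whenever $h=0$ is a scalar equation of (4) and $\deg q\le10$.

Their restrictions to $\mathcal P$ form a semidefinite relaxation $\mathcal K_*$ of size polynomial in $n$. For such an $L$, the formula $|M|_L:=L(\|M\|^2)^{1/2}$ defines a seminorm on matrix polynomials of a given shape and degree at most six.

**Lemma 4** *For each such $L$ and each symmetric $B$,*

$$|I-XBX^T|_L\ge1-\lambda_2^+ .$$

**Proof.** Write $\equiv$ for equality modulo linear combinations of the products $hq$ above. Put $M=I-XBX^T$ and $\Pi=P^TP$. Since $\Pi^2-\Pi=P^T(PP^T-I_2)P$,

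$$\|PMP^T\|^2+\|M-\Pi M\Pi\|^2-\|M\|^2=\operatorname{tr}M\Pi^2M\Pi^2-\operatorname{tr}M\Pi M\Pi\equiv0 .$$

Let $T$ consist of the first two columns of $PX$, and let $B_2$ be the leading $2\times2$ block of $B$. The last identity and (4) give

$$|M|_L\ge|PMP^T|_L=|I_2-TB_2T^T|_L. \tag{5}$$

Let $u$ be a unit eigenvector for the smaller eigenvalue of $B_2$, and let $\beta'$ be the positive part of that eigenvalue. Cauchy interlacing gives $\beta'\le\lambda_2^+$. The matrix $B'=B_2-\beta'uu^T$ has a nonpositive eigenvalue.

Set $S=TB'T^T$. If $\det B'\le0$, we use

$$\|I_2-S\|^2=1+(1-\operatorname{tr}S)^2-2\det B'\,(\det T)^2 .$$

Otherwise $B'\prec0$, and we use

$$\|I_2-S\|^2=2+2\|T(-B')^{1/2}\|^2+\|S\|^2 .$$

In both cases $|I_2-S|_L\ge1$.

Finally, let $r=\|Tu\|^2$, and extend $u$ by zeros to $\bar u\in\mathbb R^n$. Then

$$1-r^2\equiv(1+r)\Big(\bar u^T(I-X^TX)\bar u+\|(I-\Pi)X\bar u\|^2\Big).$$

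The right side has degree at most ten and is a sum of terms covered by (3). Hence $|Tuu^TT^T|_L^2=L(r^2)\le1$. By the triangle inequality, the right side of (5) is at least $1-\beta'$. ■

**Theorem 5** *For every $n\ge2$, $\rho(\mathcal K_*)\le n-1$.*

**Proof.** By Lemma 3, it suffices to consider a reduced pair with $A$ definite. Multiplying $A$ and $B$ by a common nonzero scalar, we may assume that $A\succ0$ and $\sigma_1=1\le\lambda_1$. Put

$$\beta=\lambda_2^+,\qquad \theta=\|I-A\|,\qquad \tau=(1-\theta)^+ .$$

Then $\tau\le\sigma_2$, and Lemma 2 gives $\nu\ge1+g(\sigma_2,\beta)$.

The numbers $1-\sigma_i$ lie in $[0,1]$, so their sum is at least $\max\{\theta,\theta^2\}$. Therefore

$$\|A\|^2=n-2\sum_i(1-\sigma_i)+\theta^2\le n-1+\tau^2 .$$

Lemma 4 and the triangle inequality give $|A-XBX^T|_L\ge1-\beta-\theta$. Thus $L(f_{A,B})\ge((\tau-\beta)^+)^2$, and

$$\nu_{\mathcal K_*}\le n-1+g(\tau,\beta)\le n-1+g(\sigma_2,\beta)\le(n-1)\nu.\qquad■$$

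## 4 Lower Bounds for Arbitrary Relaxations

If $B\in\mathcal B$, then $XBX^T$ has at most one positive eigenvalue. We show that no relaxation can make uniform use of this fact. A relaxation certifies its bounds by sums of squares from one fixed space of functions. Letting $B$ degenerate turns these certificates into an algebraic identity, which we then prove impossible.

We use two standard facts about semialgebraic functions [4].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open subset of $\mathbb R^N$ satisfies a nonzero polynomial equation, and is analytic outside the zero set of a nonzero polynomial.

The first lemma is known [7, 8, 17]. We include its short proof.

**Lemma 6** *For each semidefinite relaxation $\mathcal K$ there is a finite-dimensional space $\mathcal U$ of semialgebraic functions on $\mathcal T$ with the following property. If $f\in\mathcal P$ and $L(f)\ge0$ for all $L\in\mathcal K$, then $f$ is, on $\mathcal T$, a sum of squares of elements of $\mathcal U$.*

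**Proof.** Write $\mathcal K=\{\pi(y):M(y)\succeq0\}$ with $\pi$ and $M$ affine. Restrict $y$ to the affine hull of the feasible set and remove the common kernel of the matrices $M(y)$. We may then assume that $M(y)\succ0$ for some $y$.

Choose a feasible $y(X)$, semialgebraically in $X\in\mathcal T$, so that $\pi(y(X))$ is evaluation at $X$. Let $\mathcal U$ be spanned by $1$ and the entries of $M(y(X))^{1/2}$.

For $f$ as stated, semidefinite duality gives $Q\succeq0$ and $c\ge0$ with $\pi(y)(f)=c+\operatorname{tr}QM(y)$ for all $y$. Hence $f(X)=c+\|Q^{1/2}M(y(X))^{1/2}\|^2$. ■

The next lemma is a weighted version of the local argument in [7, 17].

**Lemma 7** *Let $\mathcal E$ be a finite-dimensional space of analytic functions on a connected open neighborhood of $0\in\mathbb R^N$. Let $\omega$ be a vector of positive integers, and let $F$ be a function on a nonempty open set $\Omega\subseteq\mathbb R^N$. For $t\in(0,1)$, let $S_t$ be a sum of squares of elements of $\mathcal E$. Suppose that, for each $x\in\Omega$,*

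$$S_t(t^\omega x)=F(x)\quad\text{for all sufficiently small }t.$$

*Then $F$ is a sum of squares of polynomials on $\Omega$.*

**Proof.** Give $x_i$ the weight $\omega_i$, and filter $\mathcal E$ by weighted order of vanishing at $0$. Choose a basis $u_1,\dots,u_k$ adapted to this filtration. Let $o_i$ be the order of $u_i$, and let $p_i$ be the part of its Taylor series of weight $o_i$. By the choice of basis, the polynomials $p_i$ are linearly independent. For each $x$,

$$v_t(x):=\big(t^{-o_i}u_i(t^\omega x)\big)_{i=1}^k\longrightarrow p(x):=\big(p_i(x)\big)_{i=1}^k\qquad(t\to0).$$

There are matrices $Q_t\succeq0$ with $S_t(t^\omega x)=v_t(x)^TQ_tv_t(x)$.

Choose $x^1,\dots,x^k\in\Omega$ such that the vectors $p(x^j)$ span $\mathbb R^k$. The matrices $\sum_jv_t(x^j)v_t(x^j)^T$ have a positive definite limit. For small $t$, their inner product with $Q_t$ is the constant $\sum_jF(x^j)$. Hence $Q_t$ stays bounded as $t\to0$. Any limit point $Q\succeq0$ satisfies $F=p^TQp$ on $\Omega$. ■

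To reach the factor $n-1$, we apply Lemma 7 where the rows of $X$ tend to zero at different rates. The functions in $\mathcal U$ need not be analytic there, so we first change variables.

We use the analytic *Abhyankar-Jung theorem* [16] in the following form. Suppose that a monic polynomial has coefficients holomorphic near $(s,z)=0$, and that its discriminant is a monomial in $s$ times a holomorphic function that is nonzero at $0$. Then for some positive integer $q$, after each $s_k$ is replaced by $s_k^q$, the polynomial splits into linear factors with coefficients holomorphic near $0$.

**Lemma 8** *Let $\mathcal F$ be a finite-dimensional space of semialgebraic functions of $(b,y)\in(0,\varepsilon)^m\times(0,1)^m$. There exist a point $y^0\in(0,1)^m$, a nonsingular $m\times m$ matrix $E$ with positive integer entries, a monomial $s^\kappa$, and $r>0$ with the following property. If*

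$$b_i(s):=\prod_{k=1}^m s_k^{E_{ik}},$$

*then for each $u\in\mathcal F$ the function $s^\kappa u(b(s),y^0+z)$ on $(0,r)^m\times(-r,r)^m$ extends analytically to $(-r,r)^{2m}$.*

**Proof.** Fix a basis of $\mathcal F$. Each basis function $u$ satisfies an equation $H(b,y,u)=0$ with $H$ nonzero and squarefree. The degree of $H$ in its last variable is positive, because the domain is open. Let $c(b,y)$ be the leading coefficient in that variable. Then $cu$ is a root of a monic polynomial over $\mathbb R[b,y]$ with nonzero discriminant.

For each basis function take this discriminant, the coefficient $c$, and a nonzero polynomial outside whose zero set $u$ is continuous. Let $\Delta$ be the product of all these polynomials, and write

$$\Delta=\sum_\gamma\Delta_\gamma(y)\,b^\gamma ,$$

where only nonzero coefficients $\Delta_\gamma$ are listed.

For some exponent $\gamma^*$, the positive vectors $w$ for which $\gamma^*$ uniquely minimizes $w^T\gamma$ form a nonempty open cone. Choose $m$ linearly independent integer vectors in this cone as the columns of $E$. Choose $y^0\in(0,1)^m$ with $\Delta_{\gamma^*}(y^0)\ne0$. Since $b(s)^\gamma=s^{E^T\gamma}$,

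$$\Delta(b(s),y^0+z)=s^{E^T\gamma^*}\tilde\Delta(s,z),\qquad\tilde\Delta(0,0)\ne0,$$

with $\tilde\Delta$ a polynomial. By unique factorization, each factor of $\Delta$ also becomes a monomial in $s$ times a polynomial that is nonzero at $0$.

Apply the Abhyankar-Jung theorem to all the monic polynomials, with a common $q$, and replace $E$ by $qE$. Their roots are now holomorphic near $0$.

For small $r$, the connected set $(0,r)^m\times(-r,r)^m$ maps into the domain of $\mathcal F$ and avoids $\Delta=0$. On this set $cu$ is continuous and the roots are distinct. So $cu$ agrees throughout with a single root, and extends analytically. Division by $c$ introduces only a monomial denominator in $s$, and a common $s^\kappa$ clears these denominators. ■

A *generalized polynomial* in $(b,a)\in\mathbb R_{>0}^m\times\mathbb R^m$ is a finite sum of terms $b^\gamma p_\gamma(a)$, with $\gamma\in\mathbb Q^m$ and $p_\gamma$ a polynomial. For $\alpha\in\mathbb R^m$, define

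$$\Phi_\alpha(b,a):=\big\|\operatorname{Diag}(\alpha)+\operatorname{Diag}(b)^2-aa^T\big\|^2 .$$

For instance,

$$\Phi_{(1,1)}=(1+b_1^2-a_1^2)^2+(1+b_2^2-a_2^2)^2+2a_1^2a_2^2 .$$

This is everywhere at least one, since $aa^T-\operatorname{Diag}(b)^2$ has at most one positive eigenvalue. Yet sums of squares certify no positive lower bound for it.

**Lemma 9**

*(a) Let $m=1$. If a generalized polynomial is bounded on each set $\{a^2-b^2=c,\ b>0\}$ with $c>0$, then it is a polynomial in $a^2-b^2$.*

*(b) For any $m$ and $\alpha$, if $\Phi_\alpha-\eta$ is a sum of squares of generalized polynomials, then $\eta\le0$.*

**Proof.** (a) Put $c=a^2-b^2$. By substituting $a^2=c+b^2$, write the function as

$$\sum_\gamma b^\gamma\big(p_\gamma(c)+a\,q_\gamma(c)\big)$$

with polynomials $p_\gamma,q_\gamma$. Fix $c>0$ and use both values $a=\pm\sqrt{c+b^2}$. It follows that

$$\sum_\gamma b^\gamma p_\gamma(c)\qquad\text{and}\qquad\sqrt{c+b^2}\,\sum_\gamma b^\gamma q_\gamma(c)$$

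are bounded for $b\in(0,\infty)$.

A finite sum of powers of $b$ that is bounded on $(0,\infty)$ is constant. Thus $p_\gamma(c)=q_\gamma(c)=0$ for $\gamma\ne0$. Also $q_0(c)=0$, since the square root is unbounded. This holds for every $c>0$, so these polynomials vanish identically. The function therefore equals $p_0(a^2-b^2)$.

(b) Suppose that $\Phi_\alpha-\eta=\sum_jp_j^2$. Choose an index $k$. For all $i\ne k$, set $a_i=0$ and fix $b_i$. Then $\Phi_\alpha$ depends only on $a_k^2-b_k^2$. Since $p_j^2\le\Phi_\alpha-\eta$, part (a) applies to each $p_j$ as a function of $(b_k,a_k)$.

In particular, $p_j(b,0)$ is a polynomial in $b_k^2$ whenever the other $b_i$ are fixed. This holds for each $k$, and distinct power functions are linearly independent. Hence $p_j(b,0)=r_j(b_1^2,\dots,b_m^2)$ for a real polynomial $r_j$. The identity

$$\sum_{k=1}^m(\alpha_k+z_k)^2-\eta=\sum_jr_j(z)^2$$

holds for positive $z$, and so for all $z$. Taking $z=-\alpha$ gives $\eta\le0$. ■

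**Theorem 10** *For every semidefinite relaxation $\mathcal K$ and every symmetric $A$,*

$$\inf_{B\in\mathcal B}\delta_{\mathcal K}(A,B)\le\min_i\sigma_i^2 .$$

**Proof.** Put $m=n-1$. Choose an orthogonal $V$ with $V^TAV=\operatorname{Diag}(\alpha_1,\dots,\alpha_m,\alpha_0)$ and $\alpha_0^2=\min_i\sigma_i^2$, and let $\alpha=(\alpha_1,\dots,\alpha_m)$. Suppose that

$$\delta_{\mathcal K}(A,B)\ge\alpha_0^2+\eta\qquad\text{for all }B\in\mathcal B. \tag{6}$$

We must show that $\eta\le0$.

Define

$$X(b,y):=V\begin{pmatrix}\operatorname{Diag}(b)&b\circ y\\0&0\end{pmatrix}.$$

For $b\in(0,(2m)^{-1/2})^m$ and $y\in(0,1)^m$, this matrix has Frobenius norm at most one, so it lies in $\mathcal T$.

Take $\mathcal U$ from Lemma 6, and apply Lemma 8 to the functions $u(X(b,y))$, $u\in\mathcal U$. We obtain $y^0,E,\kappa$ and a finite-dimensional space $\mathcal E$ of analytic functions near $0$, namely the extensions of

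$$s^\kappa\,u\big(X(b(s),y^0+z)\big),\qquad u\in\mathcal U .$$

Let $w_i=\sum_kE_{ik}$, so that $b(ts)=t^wb(s)$. Choose an integer $\ell>\max_iw_i$ and put $w_i'=\ell-w_i$. The instances we use are

$$B_t:=G_tJG_t^T,\qquad G_t:=\begin{pmatrix}\operatorname{Diag}(t^{-w_1},\dots,t^{-w_m})&-t^{-\ell}y^0\\0&t^{-\ell}\end{pmatrix},\qquad 0<t<1.$$

Since $G_t$ is nonsingular, $B_t\in\mathcal B$. Direct multiplication gives

$$X\big(b(ts),\,y^0+t^{w'}z\big)\,G_t=V\begin{pmatrix}\operatorname{Diag}(b(s))&b(s)\circ z\\0&0\end{pmatrix},$$

which does not depend on $t$. Consequently

$$f_{A,B_t}\Big(X\big(b(ts),\,y^0+t^{w'}z\big)\Big)=\alpha_0^2+\Phi_\alpha\big(b(s),b(s)\circ z\big). \tag{7}$$

By (6) and Lemma 6, $f_{A,B_t}-\alpha_0^2-\eta$ is a sum of squares from $\mathcal U$. Substitute $X=X(b(s),y^0+z)$ and multiply by $t^{-2\sum_k\kappa_k}s^{2\kappa}$. The result is a sum of squares $S_t$ from $\mathcal E$. By (7), for each $(s,z)\in\mathbb R_{>0}^m\times\mathbb R^m$ and all small $t$,

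$$S_t(ts,t^{w'}z)=s^{2\kappa}\Big(\Phi_\alpha\big(b(s),b(s)\circ z\big)-\eta\Big).$$

Lemma 7 shows that the right side is a sum of squares of polynomials in $(s,z)$.

Because $E$ is nonsingular, the map $(s,z)\mapsto(b,a)=(b(s),b(s)\circ z)$ is a bijection of $\mathbb R_{>0}^m\times\mathbb R^m$. Under its inverse, each $s_k$ is a monomial in $b$ with rational exponents, and $z_i=a_i/b_i$. After division by $s^{2\kappa}$, we find that $\Phi_\alpha-\eta$ is a sum of squares of generalized polynomials. Lemma 9(b) gives $\eta\le0$. ■

We can now prove the main result.

**Theorem 11** *For every $n\ge2$,*

$$\min_{\mathcal K}\rho(\mathcal K)=n-1,$$

*where $\mathcal K$ ranges over all semidefinite relaxations as defined in Section 2. The minimum is attained by $\mathcal K_*$, and the lower bound already holds on the instances $A=I$, $B\in\mathcal B$. In particular, an exact relaxation exists for $n=2$ and for no larger $n$.*

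**Proof.** Lemma 2 gives $\nu(I,B)\le1$ for all $B\in\mathcal B$. Theorem 10 gives $\sup_{B\in\mathcal B}\nu_{\mathcal K}(I,B)\ge n-1$. Thus $\rho(\mathcal K)\ge n-1$ for every $\mathcal K$, and Theorem 5 gives equality for $\mathcal K_*$. ■

For $A=I$, the trivial inequality $f_{I,B}\ge0$ already yields $\nu\le n$. So on this family, where the true value is at most $1$, no relaxation can lower the trivial bound uniformly by more than one. Since $A$ is fixed, this remains true when the constraints may depend on $A$.

### 4.1 The Moment Hierarchy

The improvement from $n$ to $n-1$ cannot be obtained by raising the order of a regular moment relaxation.

**Theorem 12** *If $n\ge3$, then every regular moment relaxation $\mathcal K$, of any order, has $\rho(\mathcal K)=n$.*

**Proof.** Lemma 3 gives the upper bound. For the lower bound, take $A=I$ and $B_t=t^{-2}J$ with $0<t<1$, so that $\nu(I,B_t)=1$. Suppose that $\delta_{\mathcal K}(I,B_t)\ge\eta$ for all these $t$. It suffices to show that $\eta\le0$.

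Choose a ball about $0$ on which every $G\in\mathcal G$ is positive definite. Averaging over this ball gives a strictly feasible point of (3). By semidefinite duality, $f_{I,B_t}-\eta$ is a sum of terms $v^TGv$ as in (3).

On the ball it is therefore a sum of squares from a fixed finite-dimensional space of analytic functions. This space is spanned by the entries of the matrices $G(X)^{1/2}$, multiplied by monomials of degree at most $d$. Since $f_{I,B_t}(tX)=\|I-XJX^T\|^2$, Lemma 7 gives

$$\|I-XJX^T\|^2-\eta=\sum_jp_j(X)^2 \tag{8}$$

with polynomials $p_j$, necessarily of degree at most two.

We claim that only even powers occur in $p_j(\operatorname{Diag}(x))$. Let $k<n$.

First set $x_n=0$ and insert a variable $a$ in position $(k,n)$ of $\operatorname{Diag}(x)$. The left side of (8) depends on $(x_k,a)$ only through $a^2-x_k^2$. By Lemma 9(a), $p_j(\operatorname{Diag}(x))$ is even in $x_k$ when $x_n=0$. This excludes the monomials $x_k$ and $x_kx_l$ for distinct $k,l<n$.

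Next set $x_k=0$ and insert $a$ in position $(n,k)$ instead. The same argument shows that $p_j(\operatorname{Diag}(x))$ is even in $x_n$ when $x_k=0$. This excludes $x_n$. It also excludes $x_lx_n$ for each $l<n$, because $n\ge3$ allows us to choose $k\ne l$. The claim follows.

Thus $p_j(\operatorname{Diag}(x))=r_j(x_1^2,\dots,x_n^2)$, and (8) yields the polynomial identity

$$\sum_{k<n}(1+z_k)^2+(1-z_n)^2-\eta=\sum_jr_j(z)^2 .$$

Taking $z=(-1,\dots,-1,1)$ gives $\eta\le0$. ■

### 4.2 Relative Error in the Distance

If accuracy is measured by $\delta$ instead of $\nu$, no finite factor is possible. From order five on, this requires neither large nor indefinite data.

**Theorem 13** *Let $\mathcal K$ be a semidefinite relaxation and let $\epsilon>0$.*

*(a) If $n\ge3$ and $A=\operatorname{Diag}(1,\dots,1,0)$, then there is $B\in\mathcal B$ with $\delta(A,B)\ge n-2$ and $\delta_{\mathcal K}(A,B)<\epsilon$.*

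*(b) If $n\ge5$, then there are $A,B$ with $0\preceq A\preceq3I$ and $I\preceq B\preceq3I$ such that $\delta(A,B)>0$ and $\delta_{\mathcal K}(A,B)<\epsilon\,\delta(A,B)$.*

**Proof.** Part (a) follows from Lemma 2 and Theorem 10.

For (b), consider the matrices whose first two rows are orthonormal and whose other rows vanish. They form a semialgebraic analytic manifold contained in $\mathcal T$. Working in a semialgebraic analytic chart, choose a point near which the restrictions to this manifold of all functions in the space $\mathcal U$ of Lemma 6 are analytic. Write the first two rows of this point as $(I_2\ \ 0)R$ with $R$ orthogonal.

For small $b,a\in\mathbb R^2$, let $W=(\operatorname{Diag}(b)\ \ a)\in\mathbb R^{2\times3}$ and

$$X(b,a):=\begin{pmatrix}(I_2-WW^T)^{1/2}&W&0\\0&0&0\end{pmatrix}R .$$

This is an analytic map into the manifold, so the functions $u(X(b,a))$, $u\in\mathcal U$, are analytic near $0$. For $0<t<1$, set

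$$A_t=(2+t^2)\operatorname{Diag}(1,1,0,\dots,0),\qquad B=R^T\operatorname{Diag}(2,2,1,1,3,2,\dots,2)R .$$

Here $\lambda_1=3$ and $\lambda_2=2$, so Lemma 2 gives $\delta(A_t,B)=t^4$.

The only nonzero block of $X(b,a)BX(b,a)^T$ is $2I_2+aa^T-\operatorname{Diag}(b)^2$. Hence

$$f_{A_t,B}\big(X(tb,ta)\big)=t^4\,\Phi_{(1,1)}(b,a).$$

Suppose that $\delta_{\mathcal K}(A_t,B)\ge\epsilon t^4$ for every $t\in(0,1)$. By Lemma 6, $t^{-4}f_{A_t,B}-\epsilon$ is a sum of squares from $\mathcal U$. By Lemma 7, $\Phi_{(1,1)}-\epsilon$ is then a sum of squares of polynomials. This contradicts Lemma 9(b). ■

### 4.3 A Quadratically Constrained Quadratic Program

Although (2) is quartic in $X$, the instances in Theorem 11 are quadratic in $Y=X^TX$. Indeed, $f_{I,B}(X)=n+\operatorname{tr}(BYBY-2BY)$. They therefore define the QQP

$$\begin{array}{lll}\text{QHW}\qquad&\min&\operatorname{tr}(BYBY^T-2BY^T)\\&\text{s.t.}&(2Y-I)(2Y-I)^T\preceq I,\quad Y=Y^T,\end{array}$$

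whose constraints say that $0\preceq Y\preceq I$. Up to an affine change of variable and an additive constant, this is the trust region problem of [2] with a linear term, restricted to symmetric matrices. Its coefficient matrices all commute, and its optimal value is $-\sum_ig(1,\lambda_i)$.

**Corollary 14** *Let $n\ge3$ and $\epsilon>0$. Add to QHW any finite family of redundant quadratic constraints, scalar or matrix valued, chosen independently of $B$. Then for some $B\in\mathcal B$ the optimal value is at least $-1$, while the Lagrangian dual value is less than $-(n-1)+\epsilon$. The same holds for the value of any semidefinite relaxation of QHW whose constraints are independent of $B$.*

**Proof.** By weak duality, the Lagrangian bound is at most the value of the semidefinite relaxation obtained by linearizing the quadratic monomials. So it suffices to prove the last statement.

Let $\mathcal K'$ be such a relaxation, defined as in Section 2 on polynomials of degree at most two in $Y$. Let $\mathcal K$ consist of those $L\in\mathcal P^*$ for which the functional $q\mapsto L(q(X^TX))$ belongs to $\mathcal K'$. A linear preimage of a spectrahedral shadow is again one, so $\mathcal K$ is a semidefinite relaxation of (2).

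The bound given by $\mathcal K'$ is at most $\delta_{\mathcal K}(I,B)-n$. By Theorem 10, this is less than $-(n-1)+\epsilon$ for some $B\in\mathcal B$. The optimal value for that $B$ is $-\nu(I,B)\ge-1$. ■
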